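# Gradient Scarcity on Minor-Free Graphs: Each Label Supervises Logarithmically Many Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When edge weights are learned by bilevel optimization with Laplacian regularization, edges far from the labelled nodes receive small hypergradients. Ghanem, Vaiter and Keriven proved this with a spectral damping rate that degenerates on large graphs with few labels. We determine how far the phenomenon extends when directions in weight space replace single edges. On a graph that excludes a fixed minor and has $\ell$ labelled nodes, all hypergradients lie within normalized error $\varepsilon$ of one subspace of dimension $O(\ell\log(\ell/\varepsilon))$. The bound does not depend on the size of the graph, its weights or the position of the labels, and it is optimal. It yields exponential damping with distance at a rate that does not involve the spectrum. The excluded minor is necessary: we construct graphs of maximum degree three with $\Omega(\ell^2)$ directions supervised at inverse-polynomial precision, on edges at distance $\Omega(\sqrt n)$ from all labels.

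## I. Introduction

Graph-based semi-supervised methods are only as good as their graph, so the edge weights are often tuned on held-out labels. This tuning can leave most of the graph almost untouched, a problem known as *gradient scarcity*.

For Laplacian regularization, Ghanem, Vaiter and Keriven [1] bound the hypergradient of an edge by a multiple of $(1-\mu)^{q+k}$. Here $q$ and $k$ are the distances from the edge to the two labelled sets, and $\mu$ is an inverse condition number. They ask for tighter bounds and for the role of the position of the labels.

Their damping factor can be uninformative. On an $N\times N$ grid labelled along its boundary, $\mu=O(N^{-2})$ and $q+k=O(N)$, so the factor tends to one. Moreover, learning all the weights requires supervision along every combination of edges. We therefore count the independent directions that receive supervision.

### A. Semi-supervised learning

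Let $G=(V,E)$ be a connected simple graph with $n$ nodes, weights $A_e>0$ and incidence matrix $D$, so that $(Df)_e=f_i-f_j$ for $e=ij$. Its Laplacian is $L=D^\top\mathrm{diag}(A)D$. Labels $Y_{obs}$, bounded by $y_\infty$, are given on disjoint nonempty sets $V_{tr}$ and $V_{out}$, with diagonal selection matrices $S_{in}$ and $S_{out}$. We put $\ell=|V_{tr}|+|V_{out}|$. As in [1], the prediction is

$$Y=\frac{B^{-1}S_{in}Y_{obs}}{|V_{tr}|},\qquad B=\frac{S_{in}}{|V_{tr}|}+\frac{\lambda L}{|E|},\qquad \lambda>0.$$

The extreme eigenvalues of $B$ are $\mu_{\min}$ and $\mu_{\max}$, and $\mu=\mu_{\min}/\mu_{\max}$.

For a nonempty set $\Gamma\subseteq V$ of *terminals*, a function $f$ is *$\Gamma$-harmonic* if $Lf$ vanishes outside $\Gamma$. By the maximum principle, $|f|$ is then largest on $\Gamma$.

### B. Bilevel optimization for graph learning

The outer objective is $F_{out}=\|S_{out}(Y-Y_{obs})\|_2^2/|V_{out}|$. Differentiating gives

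$$\frac{\partial F_{out}}{\partial A_e}=-\frac{\lambda}{|E|}(DY)_e(DZ)_e,\qquad Z=\frac{2B^{-1}S_{out}(Y-Y_{obs})}{|V_{out}|}.\tag{1}$$

Both $Y$ and $Z$ are $(V_{tr}\cup V_{out})$-harmonic. Every coordinate of $\nabla F_{out}$ is at most $4s$ in absolute value, where

$$s=\frac{\lambda}{|E|}\|Y\|_\infty\|Z\|_\infty\le\frac{4\lambda y_\infty^2}{\mu_{\min}|E|\sqrt{|V_{out}|}}.$$

**Definition.** For $E'\subseteq E$, the *supervised dimension* $\mathrm{sd}_\varepsilon(E')$ is the least dimension of a subspace $\mathcal W\subseteq\mathbb R^{E'}$ such that

$$\mathrm{dist}_\infty\big(\nabla F_{out}|_{E'},\mathcal W\big)\le\varepsilon s\quad\text{for every }Y_{obs}.$$

Every direction $u\perp\mathcal W$ is thus starved whatever the labels are: $|\langle\nabla F_{out},u\rangle|\le\varepsilon s\|u\|_1$. Hypergradients for several classes or tasks are sums of terms (1), so the same subspace serves for them. Counting harmonic functions gives only $\mathrm{sd}_\varepsilon(E)\le\ell^2$.

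We write $E_q$ for the set of edges whose two ends are at least $q$ hops from every labelled node.

### C. Contributions

**We prove that $\mathrm{sd}_\varepsilon(E)=O(\ell\log(\ell/\varepsilon))$ on graphs that exclude a fixed minor**, for all weights and all label positions. This includes planar graphs and graphs of bounded genus.

**We deduce exponential scarcity with distance, with no $\mu$ in the exponent.** Outside a subspace of dimension $\eta n$, hypergradients on $E_q$ are damped by a factor $2ne^{-c\eta q}$. Grids show that both bounds are optimal. The obstruction also holds for finite changes of the weights, so it does not depend on the optimizer.

**We construct graphs of maximum degree three on which both bounds fail by a polynomial factor.** Hence a minor-closed class obeys our bounds if and only if it is not the class of all graphs.

## II. Related work

Scarcity was identified for graph neural networks in [2] and analysed in the bilevel setting in [1]. The classical decay estimate of [3] replaces $1-\mu$ by $1-\Theta(\sqrt\mu)$, which still gives no vanishing factor on the grid above. Nguyen and Vu [4] study directions that are exactly invisible to boundary measurements. Our subject is directions that are nearly invisible.

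Formula (1) is also the linearization of the discrete Calderón problem [5]. Planar networks with all terminals on one face are understood through total positivity [6]. Their numerical inversion is reviewed in [7], and stability estimates on lattices appear in [8]. Total positivity is unavailable for labels in arbitrary position and for general excluded minors.

In the continuum, exponential instability is due to Mandache [9]. Koch, Rüland and Salo [10] extend it to rough coefficients, and Bebendorf and Hackbusch [11] obtain low-rank approximations of Green functions. These works are the closest in spirit to ours. They require Euclidean geometry and uniform ellipticity, and we assume neither.

Several of our tools are borrowed.

- Lemma 4 is the all-minors matrix-tree theorem [12], [13].
- Lemma 6 follows the duality between flows and spreading metrics in [14]–[16]. It uses the sampling proof of the crossing inequality [17] and a subdivision device as in [18].
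- Lemma 7 adapts the decomposition of Klein, Plotkin and Rao [19], in the spirit of Lee [16].
- The maximal-volume approximation in Lemma 8 is from [20].

The main new ingredient is Lemma 5. It bounds the intersections of paths in conditioned spanning forests, independently of the graph and its weights.

## III. Hypergradient scarcity on minor-free graphs

In this section $G$ has no $K_h$ minor, where $h\ge3$. The symbol $C_h$ denotes constants depending only on $h$, and $0<\varepsilon<1$.

**Theorem 1.** *For all weights, all $\lambda$ and all labelled sets,*
$$\mathrm{sd}_\varepsilon(E)\le C_h\,\ell\log(2\ell/\varepsilon).$$

**Corollary 2.** *For every $q\ge1$,*
$$\mathrm{sd}_\varepsilon(E_q)\le C_h\,\frac nq\log(2n/\varepsilon).$$

Both follow from a structure theorem for harmonic functions. We write $V(S)$ for the set of ends of the edges in $S$.

**Theorem 3.** *Let $\Gamma\subseteq V$ have $\ell\ge1$ nodes. There are a partition $E=S_1\cup\dots\cup S_M$ and subspaces $X_k\subseteq\mathbb R^{V(S_k)}$ with*
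$$\dim X_k\le C_h\log(2\ell/\varepsilon),\qquad\sum_k\dim X_k\le2\ell,$$
*such that $\mathrm{dist}_\infty(f|_{V(S_k)},X_k)\le\varepsilon\|f\|_\infty$ for every $k$ and every $\Gamma$-harmonic $f$.*

Let $H\in\mathbb R^{V\times\Gamma}$ be the harmonic extension matrix, so that $f=Hf|_\Gamma$ for $\Gamma$-harmonic $f$. The proof has three steps. First, large minors of $H$ give families of disjoint paths, and any two such families meet rarely. Second, in a minor-free graph, one partition then cuts few paths of every family. Third, this partition lets us split the approximate rank of $H$ recursively with almost no loss.

### A. Minors of $H$ and spanning forests

A *rooted forest* is a spanning forest with exactly one terminal, the root, in each tree. Let $\mathcal F$ be a random rooted forest, with probability proportional to the product of its weights. For $U\subseteq V$ and $J\subseteq\Gamma$ of equal size, let $\mathcal E_{U,J}$ be the event that taking roots maps $U$ bijectively onto $J$.

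**Lemma 4.** $|\det H_{U,J}|\le\mathbb P(\mathcal E_{U,J})$.

*Proof.* For a rooted forest $F$, let $H^F_{x,a}$ be the indicator that $a$ is the root of $x$. It suffices to show that $\det H_{U,J}=\mathbb E\det H^{\mathcal F}_{U,J}$. Rows indexed by terminals are the same unit vectors in both matrices, so we may assume $U\cap\Gamma=\emptyset$.

Write $D=(D_0\ D_\Gamma)$. Let $D'$ be $D_0$ with its columns $U$ replaced by the columns $J$ of $-D_\Gamma$. Cramer's rule gives
$$\det H_{U,J}=\frac{\det(D_0^\top\mathrm{diag}(A)D')}{\det(D_0^\top\mathrm{diag}(A)D_0)},\qquad\det H^F_{U,J}=\frac{\det D'_F}{\det (D_0)_F},$$
where the subscript $F$ selects rows. A maximal minor $\det(D_0)_F$ equals $\pm1$ if $F$ is a rooted forest and $0$ otherwise. The Cauchy–Binet formula now gives the claim. ∎

A *bundle* is a set of node-disjoint paths, where single nodes count as paths. On $\mathcal E_{U,J}$, the paths $\gamma_x$ from the nodes $x\in U$ to their roots form a bundle. Let $\beta_{U,J}$ be this random bundle conditioned on $\mathcal E_{U,J}$. For two bundles, $\mathrm{int}(\beta,\beta')$ is the number of pairs in $\beta\times\beta'$ that share a node.

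**Lemma 5.** *In any weighted graph, independent samples satisfy*
$$\mathbb E\,\mathrm{int}(\beta_{U,J},\beta_{U',J'})\le44\Big(|U|+|U'|+\log\frac1{\mathbb P(\mathcal E_{U,J})\,\mathbb P(\mathcal E_{U',J'})}\Big).$$

*Proof.* Take independent forests $\mathcal F,\mathcal F'$. Let $\mathcal E$ be the event that the first satisfies $\mathcal E_{U,J}$ and the second satisfies $\mathcal E_{U',J'}$. Call their paths red and blue, and treat $U$ and $U'$ as disjoint index sets.

*Thinning.* On $\mathcal E$, mark one common node of each intersecting red–blue pair, by a fixed rule. The marks on a path are distinct and lie on distinct paths of the other colour. Order them along that path, towards its root.

Declare each index *early* or *late* by an independent fair coin. A mark is *good* if:

- both of its paths are late;
- on each of these two paths, the preceding mark, if there is one, lies on an early path of the other colour.

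This prescribes at most four distinct coins, so each mark is good with probability at least $1/16$. Between any two good marks of a path lies a node of an early path of the other colour.

Now fix the coins, and let $T$ be the number of good marks. We claim that
$$\mathbb E\big[(3/2)^T\mathbf 1_{\mathcal E}\big]\le3^{|U|+|U'|}.\tag{2}$$

*Exploration.* Generate both forests by Wilson's algorithm [21]. It starts from $\Gamma$ and takes the nodes in any order. From each node it runs the weighted random walk until the current forest is hit, and adds the loop erasure. The output has the law of $\mathcal F$.

Process the early indices first, and condition on the outcome. Let $\mathsf R$ be the union of $\Gamma$ and the early red paths, and define $\mathsf B$ likewise for blue. Call a node *red-dangerous* if the walk started there first meets $\mathsf R\cup\mathsf B$ at a node of $\mathsf R$ with probability at least $1/2$. Define *blue-dangerous* symmetrically. Every node is dangerous for at least one colour.

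Process the late indices next, using independent walks sampled in advance. For a late $x\in U$, follow its walk until it hits $\mathsf R$. A *trip* begins at the next visit to a red-dangerous node and ends on reaching $\mathsf R\cup\mathsf B$. It succeeds if it ends outside $\mathsf R$, and otherwise the walk has stopped. By the strong Markov property, the number $t_x$ of successful trips satisfies $\mathbb P(t_x\ge i)\le2^{-i}$. Hence $\mathbb E(3/2)^{1+t_x}\le3$. Define $t_x$ symmetrically for late blue indices. All these variables are conditionally independent.

On $\mathcal E$, a late red path $\gamma_x$ avoids all earlier red paths. It is therefore the loop erasure of its walk stopped at $\mathsf R$, and the walk visits its nodes in order. Suppose $\gamma_x$ carries $i$ red-dangerous good marks. They are separated along $\gamma_x$ by nodes of $\mathsf B\setminus\mathsf R$, so $t_x\ge i-1$. The same holds for blue. Thus $T\le\sum_{x\text{ late}}(1+t_x)$ on $\mathcal E$, which proves (2).

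By Jensen's inequality,
$$\mathbb E[T\mid\mathcal E]\log(3/2)\le(|U|+|U'|)\log3-\log\mathbb P(\mathcal E).$$
Average over the coins and use $16\log3/\log(3/2)<44$. ∎

### B. From few intersections to a partition

We use Mader's theorem [22]: there is $a_h\ge1$ such that every simple graph with $v$ nodes and more than $a_hv$ edges contains a subdivision of $K_{h^2}$. Such a graph contains a subdivision of $K_h$ in which each edge becomes a path of at least three edges.

A *chain* is a set of paths of $G$ whose union is connected. It *joins* any two nodes of that union.

**Lemma 6.** *Let $t\ge1$, and let $I\subseteq V$ have $j\ge2a_ht^2$ nodes. Let $\mathcal B$ be a finite family of random bundles. Suppose that $\mathbb E\,\mathrm{int}(\beta,\beta')\le Q$ for independent samples of any two members, equal or not, where $Q>0$. Then there are costs $x_\gamma\ge0$ on the paths of $G$ such that:*

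*(a) every member of $\mathcal B$ has expected total cost at most $\Lambda=3a_ht\sqrt Q$;*

*(b) a subset of $I$ whose nodes are pairwise joined by chains of cost at most $1/2$ has at most $3j/t$ nodes.*

*Proof.* Put $\pi_\beta(\gamma)=\mathbb P(\gamma\in\beta)$. Take a variable $\varphi_{ab,\sigma}\ge0$ for each pair $\{a,b\}\subseteq I$ and each chain $\sigma$ joining it, and a variable $\zeta_\beta\ge0$ for each $\beta\in\mathcal B$. Write $m=\sum\varphi_{ab,\sigma}$ and $\zeta=\sum\zeta_\beta$. Maximize $m-\Lambda\zeta$ subject to
$$\sum_\sigma\varphi_{ab,\sigma}\le1\ \text{ for all }\{a,b\},\qquad\sum_{ab}\sum_{\sigma\ni\gamma}\varphi_{ab,\sigma}\le\sum_\beta\zeta_\beta\pi_\beta(\gamma)\ \text{ for all }\gamma.$$
We show that the optimum is at most $j^2/t^2$.

Consider a feasible point with $m\ge j^2/t^2$. Keep each node of $I$ independently with probability $p=2a_hj/m\le1$. For each kept pair, independently select at most one chain, choosing $\sigma$ with probability $\varphi_{ab,\sigma}$. The pairs that receive a chain form a simple auxiliary graph, with $pj$ nodes and $p^2m$ edges in expectation.

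A *conflict* is a pair of auxiliary edges with four distinct ends whose chains share a node. By the second constraint, the expected number of conflicts is at most
$$p^4\sum_{\beta,\beta'}\zeta_\beta\zeta_{\beta'}\sum_{\gamma\cap\gamma'\ne\emptyset}\pi_\beta(\gamma)\pi_{\beta'}(\gamma')\le p^4\zeta^2Q.$$

Delete one edge from each conflict, and suppose that what remains contains a subdivision of $K_h$ as above. For each branch node, take the union of the chains of its incident edges in the subdivision. These $h$ sets are connected and disjoint. For each subdivided edge, take the union of the chains of its inner edges. This set is connected, meets the two corresponding branch sets, and avoids all the other sets just defined. So $G$ has a $K_h$ minor, a contradiction.

Mader's theorem therefore gives $p^2m-p^4\zeta^2Q\le a_hpj$, that is, $\zeta^2Q\ge m^3/(8a_h^2j^2)$. Hence $\Lambda\zeta\ge tm^{3/2}/j\ge m$, and the bound on the optimum follows.

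Linear programming duality gives $x_\gamma,y_{ab}\ge0$ such that (a) holds, $\sum y_{ab}\le j^2/t^2$, and $y_{ab}+\sum_{\gamma\in\sigma}x_\gamma\ge1$ whenever $\sigma$ joins $a$ and $b$. A set of $i$ nodes as in (b) satisfies $\frac12\binom i2\le j^2/t^2$. Thus $i\le2j/t+1\le3j/t$. ∎

Given a family $\mathcal L$ of paths, a *link* is a subpath of a member of $\mathcal L$. For $W\subseteq V$, let $d_W(u,v)$ be the least number of links inside $W$ whose concatenation leads from $u$ to $v$. Put $d=d_V$.

**Lemma 7.** *For every integer $\Delta\ge1$ there is a random partition of $V$ into clusters such that:*

*(a) each $d$-ball of radius $2$ lies in one cluster with probability at least $1-4h/\Delta$;*

*(b) no cluster contains $h$ nodes at pairwise $d$-distance greater than $10h\Delta$.*

*Proof.* Delete the edges that lie on no member of $\mathcal L$, and start from the connected components. Repeat the following round $h$ times. In each cluster $W$, choose a root $o$. Cut $W$ into slices on which $d_W(o,\cdot)$ ranges over $\Delta$ consecutive integers, with a uniformly random offset. The connected components of the slices are the new clusters.

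(a) A ball of radius $2$ is connected and contains the links that witness its radius. If it lies in $W$, then $d_W(o,\cdot)$ varies by at most $4$ on it. Each round therefore cuts it with probability at most $4/\Delta$.

(b) We first construct monotone paths. Write $\phi=d_W(o,\cdot)$. If $\phi(v)=i\ge1$, some link in $W$ joins $v$ to a node of value $i-1$, and all its nodes have value $i-1$ or $i$. Follow it to its first node of value $i-1$, and repeat. This gives a *descent path* from $v$ to $o$. Along it, $\phi$ is nonincreasing and skips no value, and the part up to a node $w$ consists of at most $\phi(v)-\phi(w)+1$ links. In particular, the sublevel sets of $\phi$ are connected.

Let $W_1\supseteq\dots\supseteq W_{h+1}$ be successive clusters. Thus $W_{k+1}$ is a component of a slice $\{b_k\le\phi_k<b_k+\Delta\}$, where $\phi_k$ is the distance to the root in $W_k$. Suppose that $v_1,\dots,v_h\in W_{h+1}$ violate (b). From $d(v_1,v_2)<2(b_k+\Delta)$ we get $b_k>4\Delta$. The sets
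$$R_k=\{w\in W_k:\phi_k(w)\le b_k-4\Delta\},\qquad1\le k\le h,$$
are nonempty and connected. They are disjoint, since $R_k$ avoids $W_{k+1}$.

Set $v_i^{h+1}=v_i$. For $k=h,\dots,1$, let $P_i^k$ be a descent path for $\phi_k$ from $v_i^{k+1}$, stopped just before $R_k$. Let $v_i^k$ be a node of $P_i^k$ with $\phi_k=b_k-2\Delta$. The set $T_i=\bigcup_kP_i^k$ is connected and adjacent to every $R_k$. It lies within distance $5h\Delta$ of $v_i$, so the sets $T_i$ are disjoint.

It remains to check that $P_i^k$ avoids $R_l$. This is clear for $l\le k$. If $l>k$, then $R_l\subseteq W_{k+1}$. By monotonicity, $P_i^k\cap W_{k+1}$ is an initial segment of at most $\Delta$ links. On this segment $\phi_{k+1}$ stays within $\Delta$ of $b_{k+1}-2\Delta$. So the segment avoids both $R_{k+1}$ and $W_{k+2}$, and hence avoids $R_l$.

The sets $T_i$ and $R_k$ thus form a $K_{h,h}$ minor, which contains a $K_h$ minor. This is a contradiction. ∎

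### C. Splitting the approximate rank

For $S\subseteq E$, let $\mathrm{rk}_\delta(S)$ be the least rank of a matrix that is entrywise within $\delta$ of $H_{V(S),\Gamma}$.

**Lemma 8.** *There is $C_0=C_0(h)$ with the following property. Let $\kappa\ge1$, $\delta\ge e^{-\kappa}$ and $j=\mathrm{rk}_\delta(S)\ge C_0\kappa$. Then $S$ can be partitioned into sets $S_k$ whose ranks $j_k=\mathrm{rk}_{3j\delta}(S_k)$ satisfy*
$$j_k\le j(\kappa/j)^{1/20},\qquad\sum_kj_k\le j\big(1+(\kappa/j)^{1/20}\big).$$

*Proof.* *Choosing terminals.* Let $\tilde H$ be an approximant of rank $j$, and choose a set $I\subseteq\Gamma$ of $j$ columns of maximal volume. By Cramer's rule, $\tilde H=\tilde H_I\Theta$ with all $|\Theta_{ab}|\le1$. Hence
$$\|H_{V(S),\Gamma}-H_{V(S),I}\Theta\|_{\max}\le(j+1)\delta.\tag{3}$$

*Choosing costs.* Let $\mathcal B$ consist of:

- all $\beta_{U,J}$ with $|U|\le j$ and $\mathbb P(\mathcal E_{U,J})\ge e^{-\kappa j}$;
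- all matchings of $G$ with at most $j$ edges, viewed as deterministic bundles.

Such a matching has at most $2j$ intersections with any bundle. By Lemma 5, we may therefore take $Q=176\kappa j$.

Apply Lemma 6 with $t=\lfloor(j/\kappa)^{1/10}\rfloor$, which is allowed when $C_0$ is large. Call a path *light* if its cost is at most $1/(40ht^2)$, and *heavy* otherwise. Since $\sqrt{\kappa j}\le j/t^5$, the expected number of heavy paths in any member of $\mathcal B$ is at most
$$r=40ht^2\Lambda\le C_hj/t^2.$$
For large $C_0$ we have $r\le j-1$. So every matching of heavy edges has at most $r$ edges, and some set $V_0$ of at most $2r$ nodes meets all heavy edges.

*Partitioning.* Apply Lemma 7 to the light paths with $\Delta=t^2$. Let $I_0$ be the set of nodes of $I$ whose ball of radius $2$ is cut, and fix an outcome with $|I_0|\le4hj/t^2$.

Each cluster is covered by fewer than $h$ balls of radius $10h\Delta$. Any two nodes of such a ball are joined by a chain of cost at most $1/2$. Each cluster therefore contains at most $3hj/t$ nodes of $I$. Merge the clusters greedily into at most $t$ groups $V_1,V_2,\dots$, each containing at most $6hj/t$ nodes of $I$.

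Assign each edge of $S$ to the group of one of its ends, choosing an end outside $V_0$ whenever there is one. This defines the sets $S_k$. Every node of $V(S_k)\setminus V_0$ is within one link of $V_k$.

*Bounding the ranks.* Consider the block of $H$ with rows $V(S_k)\setminus V_0$ and columns $I\setminus(V_k\cup I_0)$. Each column node is more than two links from $V_k$. So every path from a row node to a column node is heavy.

Let $m_i$ be the largest absolute value of an $i\times i$ minor of this block, with $m_0=1$, and $m_i=0$ if there is no such minor. For $i=\lfloor r\rfloor+1$ we have $m_i<e^{-\kappa j}\le e^{-\kappa i}$. Otherwise Lemma 4 would give a member of $\mathcal B$ made of more than $r$ heavy paths.

Take the least $i$ with $m_{i+1}<e^{-\kappa(i+1)}$. Then $i\le r$ and $m_i\ge e^{-\kappa i}$. The Schur complement of a submatrix attaining $m_i$ has entries at most $m_{i+1}/m_i<e^{-\kappa}\le\delta$ in absolute value. So the block is within $\delta$ of a matrix of rank at most $r$.

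Restoring the omitted rows and columns and using (3), we get
$$j_k\le|I\cap V_k|+|I_0|+3r$$
at tolerance $(2j+1)\delta\le3j\delta$. Hence $j_k\le C_hj/t$ and $\sum_kj_k\le j+C_hj/t$. For large $C_0$, $C_h/t\le(\kappa/j)^{1/20}$. ∎

### D. Proof of Theorem 3

Let $\kappa=C\log(2\ell/\varepsilon)$, with $C$ a large absolute constant. Start from $E$ with tolerance $e^{-\kappa}$, where the rank is at most $\ell$. Apply Lemma 8 recursively to each part, at its current tolerance, until all ranks are below $C_0\kappa$.

Along a branch of the recursion, let $\kappa\rho_1,\dots,\kappa\rho_T$ be the ranks of the sets that are split. Then $\rho_1\le\ell$, $\rho_{i+1}\le\rho_i^{19/20}$ and $\rho_T\ge C_0$. After enlarging $C_0$, this gives $\prod_i(1+\rho_i^{-1/20})\le2$ on every branch. So the final ranks sum to at most $2\ell$.

If $T\ge1$, we also have $\prod_i\rho_i\le\ell^{20}$ and $T\le1+20\log\log\ell\le1+20\log\kappa$. For large $C$, every final tolerance is thus at most
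$$e^{-\kappa}(3\kappa)^T\ell^{20}\le e^{-\kappa/2}\ell^{20}\le\varepsilon/\ell.$$
Let $X_k$ be the column space of the final approximant on $S_k$. The claim follows from $f=Hf|_\Gamma$. ∎

### E. Proofs of Theorem 1 and Corollary 2

Apply Theorem 3 with $\Gamma=V_{tr}\cup V_{out}$ and precision $\varepsilon/12$. Let $\mathcal W$ be spanned by the vectors $\big((Df)_e(Dg)_e\big)_{e\in S_k}$, extended by zero, over all $k$ and all $f,g\in X_k$. Then
$$\dim\mathcal W\le\sum_k(\dim X_k)^2\le C_h\ell\log(2\ell/\varepsilon).$$
On each $S_k$, replace $Y$ and $Z$ in (1) by their approximants in $X_k$. This changes each coordinate by at most $\varepsilon s$, which proves Theorem 1.

For the corollary, assume $E_q\ne\emptyset$. Among the layers at distance $0,1,\dots,q$ from the labelled nodes, one has at most $n/q$ nodes. Take this layer as $\Gamma$. The nodes beyond it are unlabelled, so on them $Y$ and $Z$ coincide with the $\Gamma$-harmonic extensions of $Y|_\Gamma$ and $Z|_\Gamma$. The same argument now applies to $E_q$. ∎

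## IV. Optimality of the bounds

**Theorem 9.** *There is an absolute constant $C$ such that, for all $k\ge1$ and $N\ge8$, some planar instance with unit weights, $\ell=8kN$ and $n\asymp kN^2$ satisfies*
$$\mathrm{sd}_\varepsilon(E)\ge\ell N/4,\qquad\mathrm{sd}_\varepsilon(E_q)=|E_q|\asymp n,$$
*where $\varepsilon=e^{-CN}$ and $q=\lfloor N/4\rfloor$.*

For $k\le e^N$, this matches both Theorem 1 and Corollary 2 up to constant factors.

### A. From harmonic functions to labels

A *block* is a connected graph with $m$ edges, weights at most $1$, and $4N$ terminals of degree one. For $u\in\mathbb R^m$, put $\Phi_u(f,g)=\sum_eu_e(Df)_e(Dg)_e$. Let $\|\Phi_u\|$ be its maximum over harmonic $f,g$ bounded by $1$. The block is *$\sigma$-stable* if $\|\Phi_u\|\ge\sigma\|u\|_\infty$ for all $u$.

**Lemma 10.** *From $k$ copies of a $\sigma$-stable block one obtains an instance with $\lambda=1$ and $\ell=8kN$ in which $\mathrm{sd}_\varepsilon(E')=|E'|$ for every set $E'$ of block edges and every $\varepsilon<\sigma/(8m)$. It is planar if the block is.*

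*Proof.* Choose one terminal in each copy and join these terminals in a path of unit edges. Let $L_0$ be the Laplacian of the resulting graph. Let $V_{out}$ be the set of all terminals. Attach a new leaf $a'$ to each terminal $a$ by a unit edge, and let $V_{tr}$ be the set of these leaves.

Let $u\ne0$ be supported on $E'$. In each copy choose $f,g$ attaining $\|\Phi_u\|$ for the restriction of $u$, and shift them to vanish at the chosen terminal. Set $Y=f$ and $Z=g$ on the copies, and
$$Y_{a'}=f_a+(L_0f)_a,\qquad Z_{a'}=\frac{|V_{tr}|}{|V_{tr}|+|E|}\,g_a.$$
Then $BY$ vanishes outside $V_{tr}$ and $BZ$ vanishes outside $V_{out}$. So $Y$ and $Z$ are the vectors in (1) for the labels $|V_{tr}|BY$ on $V_{tr}$ and $Y-\frac12|V_{out}|BZ$ on $V_{out}$.

We have $\|Y\|_\infty\le4$ and $\|Z\|_\infty\le2$, so $s\le8/|E|$. On the other hand,
$$|\langle\nabla F_{out},u\rangle|\ge\frac{\sigma\|u\|_1}{m|E|}>\varepsilon s\|u\|_1.$$
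Hence no nonzero $u$ is orthogonal to an admissible subspace $\mathcal W$. ∎

### B. Proof of Theorem 9

Take the grid $\{1,\dots,N\}^2$ together with its $4N$ outer neighbours, attached as terminals of degree one. It has $m=2N(N+1)$ edges. By Lemma 10, it suffices to show that it is $e^{-O(N)}$-stable. We use Calderón's method of complex exponentials [23].

The function $f(x,y)=z^xw^y$ is harmonic when $z+z^{-1}+w+w^{-1}=4$. If $g$ corresponds to a second solution $(z',w')$, then
$$\Phi_u(f,g)=(z-1)(z'-1)P_1(zz',ww')+(w-1)(w'-1)P_2(zz',ww').$$
Here $P_1$ and $P_2$ are polynomials of degree at most $N$ in each variable. Their coefficients are the entries of $u$ on the horizontal and vertical edges.

Consider the two choices $z=z'=\pm\mathrm i$, with $w=2+\sqrt3$ and $w'=2-\sqrt3$. Both give $(zz',ww')=(-1,1)$. Near each choice, $w$ and $w'$ are holomorphic functions of $z$ and $z'$. The derivatives $d\log w/d\log z$ and $d\log w'/d\log z'$ are opposite and nonzero there, so $(z,z')\mapsto(zz',ww')$ is locally invertible. The coefficients of $(P_1,P_2)$ at the two choices are $(\mp2\mathrm i,-2)$, which are linearly independent.

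We can therefore solve for $P_1$ and $P_2$ on a polydisc around $(-1,1)$ that does not depend on $N$. This gives $|P_1|,|P_2|\le e^{O(N)}\|\Phi_u\|$ on the polydisc. Cauchy's estimates and re-expansion at the origin yield $\|u\|_\infty\le e^{O(N)}\|\Phi_u\|$. ∎

## V. Alleviating hypergradient scarcity

### A. Changing the optimizer

A graph regularizer adds a label-independent vector to the hypergradient, so it brings no label information to the starved directions. One might instead hope to reach them by rescaled or higher-order steps. The next result shows that substantially different weights can have almost the same outer loss for all labels.

**Theorem 11.** *Let $G$ have no $K_h$ minor. There is $u\in\mathbb R^E$ with $\|u\|_\infty=1/2$ such that the predictions $Y^\pm$ for the weights $A_e(1\pm u_e)$ satisfy*
$$|Y^+_v-Y^-_v|\le48\,\ell|E|\,\mu^{-1}e^{-|E|/(C_h\ell)}\,y_\infty$$
*for all labels and all labelled nodes $v$.*

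*Proof.* Let $\varepsilon=2\ell e^{-|E|/(C_h\ell)}$, with $C_h$ three times the constant of Theorem 3. If $\varepsilon\ge1$ the claim is trivial. Otherwise Theorem 3, applied to the labelled nodes, gives $\sum_k(\dim X_k)^2<|E|$. So some part $S$, with subspace $X$, has $|S|>(\dim X)^2$.

Put $w_e=\lambda A_e/|E|\le\mu_{\max}$. For $u\in[-\frac12,\frac12]^S$, let $\Omega=\mathrm{diag}(w_eu_e)$ and $B_u=B+D_S^\top\Omega D_S$. The resolvent identity gives
$$B_u^{-1}=B^{-1}-B^{-1}D_S^\top M(u)D_SB^{-1},\qquad M(u)=\Omega-\Omega D_SB_u^{-1}D_S^\top\Omega.$$
Since $B_u\succeq\frac12D_S^\top\mathrm{diag}(w)D_S$, we have $\|M(u)\|_2\le\mu_{\max}$.

The bilinear form $M(u)$ restricted to $D_SX$ is described by fewer than $|S|$ continuous functions of $u$. By the Borsuk–Ulam theorem, $M(u)$ and $M(-u)$ have the same restriction for some $u$ on the boundary of the cube. With $g=B^{-1}\mathbf 1_{\{v\}}$,
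$$Y_v^+-Y_v^-=-(D_Sg)^\top\big(M(u)-M(-u)\big)D_SY.$$
The function $g$ is harmonic off the labelled nodes, and $\|g\|_\infty\le1/\mu_{\min}$. The right side vanishes when $g$ and $Y$ are replaced by their approximants in $X$. Its absolute value is therefore at most $2\mu_{\max}\cdot12\varepsilon|S|y_\infty/\mu_{\min}$. ∎

### B. Changing the graph

**Theorem 12.** *For all large $N$ there is an instance of maximum degree three, with weights in $\{N^{-6},1\}$, $\ell=8N$ and $n\asymp N^2$, such that*
$$\mathrm{sd}_\varepsilon(E)\ge3\ell^2/64,\qquad\mathrm{sd}_\varepsilon(E_q)=|E_q|\asymp n,$$
*where $q=\lfloor N/4\rfloor$, $\varepsilon=cN^{-9}$ and $c>0$ is an absolute constant.*

With the same parameters and a fixed excluded minor, both dimensions would be $O(N\log N)$.

*Proof.* The block is a *crossbar*. It has $N$ rows $r_{a,0},\dots,r_{a,N+1}$ and $N$ columns $c_{b,0},\dots,c_{b,N+1}$. These are disjoint paths with unit weights, called *wires*, and their ends are the terminals. For $1\le a,b\le N$, a *rung* of weight $\eta=N^{-6}$ joins $r_{a,b}$ to $c_{b,a}$. Nodes with both indices in $[N/4,3N/4]$ are at least $N/4$ hops from the terminals. By Lemma 10 with $k=1$, it suffices to prove $\Omega(N^{-7})$-stability.

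Write $u_e=A_ev_e$ and normalize so that $\|v\|_\infty=1$. Then $\|u\|_\infty\le1$.

Let $f_0$ be bounded by $1$, affine on one wire, and zero elsewhere. Let $f=f_0+f_1$ be the harmonic function with the same terminal values. On each wire, $f_1$ vanishes at the ends and has second differences bounded by $2\eta$. Its increments along wires are therefore $O(\eta N)$, and $\|f_1\|_\infty=O(\eta N^2)$.

Take $f_0$ on row $a$, with slope $\tau$ and value $\alpha$ at $r_{a,b}$. Let $g_0$ be the indicator of column $b$, and define $g=g_0+g_1$ in the same way. Along row $a$, harmonicity reads
$$2g_1(i)-g_1(i-1)-g_1(i+1)=\eta\mathbf 1_{i=b}+O(\eta^2N^2).$$
Since $g_1$ vanishes at both ends,
$$g_1(i)-g_1(i-1)=\eta\Big(\mathbf 1_{i\le b}-\frac b{N+1}\Big)+O(\eta^2N^3).$$

Let $T_b$ be the sum of $v$ over the first $b$ edges of row $a$, and let $v_{ab}$ be its value on the rung $r_{a,b}c_{b,a}$. Summing over the $O(N^2)$ edges gives
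$$\Phi_u(f,g)=\eta\Big[\tau\Big(T_b-\frac b{N+1}T_{N+1}\Big)-\alpha v_{ab}\Big]+O(\eta^2N^4).$$
The choices $(\tau,\alpha)=(0,1)$ and $(\tau,\alpha)=(\frac1{N+1},0)$ yield
$$|v_{ab}|+\Big|T_b-\frac b{N+1}T_{N+1}\Big|\lesssim N\eta^{-1}\|\Phi_u\|+\eta N^5.$$
For $\tau=\frac1{N+1}$ we also have $\Phi_u(f,f)=T_{N+1}/(N+1)^2+O(\eta N^2)$. Hence $|T_{N+1}|\lesssim N^2\|\Phi_u\|+\eta N^4$.

Taking differences of consecutive $T_b$ bounds $v$ on the rows, and the columns are symmetric. Altogether,
$$1=\|v\|_\infty\lesssim N^7\|\Phi_u\|+N^{-1}.$$
For large $N$, this gives $\|\Phi_u\|\gtrsim N^{-7}\ge N^{-7}\|u\|_\infty$. ∎

This example bears on the proposal in [1] to learn weights on a power of the observed graph. Replace column $b$ and its rungs by the path $c_{b,0},r_{1,b},c_{b,1},\dots,r_{N,b},c_{b,N},c_{b,N+1}$. The result is a planar subdivided grid, and every edge of the crossbar spans at most two hops in it. The square of a planar graph can therefore contain a spanning subgraph with $\Omega(\ell^2)$ supervised directions, although distances have at most halved.

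## VI. Conclusion

On graphs that exclude a fixed minor, $\ell$ labelled nodes supervise only $O(\ell\log(\ell/\varepsilon))$ directions at precision $\varepsilon$, for all weights and label positions. This bound and the resulting exponential damping with distance are optimal up to constants. They fail on general graphs of maximum degree three, so distance alone does not force exponentially starved directions.

Two questions remain open. We have not optimized the dependence on the excluded minor. Our crossbar also uses polynomially small weights, and we do not determine the largest depth at which a bounded-degree graph with unit weights can be polynomially stable.

## References

[1] H. Ghanem, S. Vaiter, N. Keriven, "Gradient scarcity with bilevel optimization for graph learning," arXiv:2303.13964, 2023.

[2] B. Fatemi, L. El Asri, S. M. Kazemi, "SLAPS: Self-supervision improves structure learning for graph neural networks," *NeurIPS*, 2021.

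[3] S. Demko, W. F. Moss, P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.* 43, 1984.

[4] Q.-B. Nguyen, T.-S. Vu, "Blind directions of physical learning networks: where to measure and what to measure," arXiv:2609.06582, 2026.

[5] J. Boyer, J. J. Garzella, F. Guevara Vasquez, "On the solvability of the discrete conductivity and Schrödinger inverse problems," arXiv:1510.02848, 2015.

[6] E. B. Curtis, D. Ingerman, J. A. Morrow, "Circular planar graphs and resistor networks," *Linear Algebra Appl.* 283, 1998.

[7] L. Borcea, V. Druskin, F. Guevara Vasquez, A. V. Mamonov, "Resistor network approaches to electrical impedance tomography," in *Inside Out II*, MSRI Publ. 60, 2012.

[8] S. Ervedoza, F. de Gournay, "Uniform stability estimates for the discrete Calderón problems," *Inverse Problems* 27, 2011.

[9] N. Mandache, "Exponential instability in an inverse problem for the Schrödinger equation," *Inverse Problems* 17, 2001.

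[10] H. Koch, A. Rüland, M. Salo, "On instability mechanisms for inverse problems," *Ars Inveniendi Analytica*, Paper 7, 2021.

[11] M. Bebendorf, W. Hackbusch, "Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients," *Numer. Math.* 95, 2003.

[12] S. Chaiken, "A combinatorial proof of the all minors matrix tree theorem," *SIAM J. Algebraic Discrete Methods* 3, 1982.

[13] S. Fomin, "Loop-erased walks and total positivity," *Trans. Amer. Math. Soc.* 353, 2001.

[14] P. Biswal, J. R. Lee, S. Rao, "Eigenvalue bounds, spectral partitioning, and metrical deformations via flows," *J. ACM* 57, 2010.

[15] J. Matoušek, "Near-optimal separators in string graphs," *Combin. Probab. Comput.* 23, 2014.

[16] J. R. Lee, "Separators in region intersection graphs," *ITCS*, 2017.

[17] M. Aigner, G. M. Ziegler, *Proofs from THE BOOK*, Springer, 1998.

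[18] T. Korhonen, D. Lokshtanov, "Induced-minor-free graphs: separators, subexponential algorithms, and improved hardness results," *SODA*, 2024.

[19] P. Klein, S. Plotkin, S. Rao, "Excluded minors, network decomposition, and multicommodity flow," *STOC*, 1993.

[20] S. A. Goreinov, E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.* 280, 2001.

[21] D. B. Wilson, "Generating random spanning trees more quickly than the cover time," *STOC*, 1996.

[22] W. Mader, "Homomorphieeigenschaften und mittlere Kantendichte von Graphen," *Math. Ann.* 174, 1967.

[23] A. P. Calderón, "On an inverse boundary value problem," *Seminar on Numerical Analysis and its Applications to Continuum Physics*, 1980.
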